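\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathcal{P}}

\begin{document}
\title[]{Convexity of the Mean Transport Cost in the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $a_n$ be the expected optimal transport cost between the empirical measures of two independent i.i.d.\ samples of size $n$. We prove that $a_n$ is convex in $n$, for every pair of distributions and every integrable cost. Conversely, if the distributions and the cost may vary with the scale, every nonnegative, nonincreasing convex function is a scaling limit of such sequences. For the 1-Wasserstein distance between two samples of one distribution with finite first moment on a separable metric space, $a_n$ is even log-convex. As an application, for every nonnegative integrable cost, the expected range of the difference of two optimal dual variables tends to zero. The main tool is an exact formula for the second difference of averages over the faces of the standard simplex.
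\end{abstract}

\maketitle

\section{Introduction}

Wasserstein distances are usually computed from samples, so it matters how they depend on the sample size. The same question arises for random matchings in probability and for the gains from enlarging a market in economics.

Let $\mu$ and $\nu$ be probability measures on two measurable spaces, and let $c\in L^1(\mu\otimes\nu)$. We call $(\mu,\nu,c)$ a \textit{model}. Draw $x_1,x_2,\dots$ from $\mu$ and $y_1,y_2,\dots$ from $\nu$, all independently, and set
\begin{equation}\label{eq_def}
c_{ij}=c(x_i,y_j),\qquad C_n=\min_{\sigma\in S_n}\sum_{i=1}^n c_{i\sigma(i)},\qquad a_n=\frac{\E(C_n)}{n}.
\end{equation}
Then $C_n/n$ is the optimal transport cost between the empirical measures $\mu_n$ and $\nu_n$. If $c=d^p$ for a metric $d$, then $a_n=\E\,W_p^p(\mu_n,\nu_n)$.

The sequence $a_n$ is known exactly only in special cases. One of them is due to Frohmader and Volkmer \cite{FV}. Following Bourn and Willenbring \cite{BW}, they studied the $W_1$ distance between two uniformly random points of the \textit{standard simplex}
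\[
\Pn_n=\{w\in\R^n: w_i\ge0,\ w_1+\dots+w_n=1\},
\]
viewed as measures on $[n]=\{1,\dots,n\}$. The partial sums of a uniform point of $\Pn_{n+1}$ are the order statistics of $n$ uniform points of $[0,1]$. Their first moment formula therefore says that, for Lebesgue measure on $[0,1]$ and $c(x,y)=|x-y|$,
\begin{equation}\label{eq_FV}
a_n=\frac{2^{2n-1}\,n!^2}{(2n+1)!},\qquad \frac{a_n}{a_{n-1}}=\frac{2n}{2n+1}.
\end{equation}
This sequence, plotted in \cite[Figure 1]{FV}, is decreasing, convex and log-convex. We ask how much of this shape survives when the interval is replaced by an arbitrary model.

It is well known that $a_n$ is always nonincreasing; see for instance \cite[Theorem 6.3]{Feng}. The finer results we know of concern particular models. They include the exact formula for independent exponential costs \cite{LW,NPS} and asymptotic formulas in Euclidean space and on surfaces \cite{AKT,AST,GT,Xu}. To our knowledge, no second order inequality valid for all models has been proved.

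We show that convexity always survives, and that in the scaling limit nothing more does. Log-convexity survives for $W_1$ when $\mu=\nu$. The proofs return to the setting of \cite{BW,FV}, the uniform measure on $\Pn_n$, and compare integrals over faces of neighboring dimensions. The passage from matchings to the simplex is an averaging identity of Xu \cite{Xu}, which is the closest earlier work. The new step is a formula for the second difference of the face averages, whose integrand is a sum of squares.

Section \ref{sec_results} states and discusses the results. Section \ref{sec_approach} moves the problem to the simplex. Sections \ref{sec_convex}--\ref{sec_prices} prove the four theorems in order, and Appendix \ref{app} proves an approximation lemma.

\section{Main Results and Discussion}\label{sec_results}

\begin{thm}\label{thm_convex}
For every model and every $n\ge2$,
\[
a_{n-1}-a_n\ \ge\ a_n-a_{n+1}\ \ge\ 0.
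\]
The same holds if the $c_{ij}$ in \eqref{eq_def} are i.i.d.\ with any integrable distribution.
\end{thm}

\begin{thm}\label{thm_converse}
For a function $g:(0,\infty)\to[0,\infty)$ the following are equivalent.
\begin{enumerate}
\item[(a)] $g$ is convex and nonincreasing.
\item[(b)] There are integers $N_j\to\infty$ and a sequence of models whose mean costs $a^{(j)}_n$ satisfy $a^{(j)}_{\lceil N_jr\rceil}\to g(r)$ for every $r>0$.
\end{enumerate}
The models in (b) can be taken on finite sets, with nonnegative costs.
\end{thm}

\begin{thm}\label{thm_log}
Let $(\chi,d)$ be a separable metric space, let $\mu=\nu$ be a Borel probability measure on $\chi$ with finite first moment, and let $c=d$. Then for every $n\ge2$,
\[
a_n^2\le a_{n-1}\,a_{n+1}.
\]
\end{thm}

The last theorem concerns the dual problem. An \textit{optimal dual solution} is a pair $\phi,\psi\in\R^n$ with $\phi_i+\psi_j\le c_{ij}$ for all $i,j$ and $\sum_i\phi_i+\sum_j\psi_j=C_n$. It is typically not unique, even up to an additive constant. We measure the ambiguity by
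\[
R_n=\frac1{n(n-1)}\sum_{i\ne k}\Big(\max(\phi_i-\phi_k)-\min(\phi_i-\phi_k)\Big),
\]
where each maximum and minimum is taken over all optimal dual solutions.

\begin{thm}\label{thm_prices}
In either setting of Theorem \ref{thm_convex}, suppose that the costs are nonnegative. Then for $n\ge2$,
\[
\E(R_n)=2n(a_{n-1}-a_n)\le 4\,(a_{\lfloor n/2\rfloor}-a_n),
\]
and $\E(R_n)\to0$. If $b_n=a_n-\lim_k a_k$ is positive and regularly varying with index $-\alpha$, then $\E(R_n)/b_n\to2\alpha$.
\end{thm}

\subsection{The Role of the Hypotheses}
Theorem \ref{thm_convex} needs two samples. If $\mu$ is uniform on $\{0,1\}$, then $\E\,W_1(\mu_n,\mu)$ equals $\frac12,\frac14,\frac14,\frac3{16}$ for $n=1,2,3,4$, and this is not convex.

The proof allows one of the two samples to be drawn without replacement from a finite population. The theorem fails if both are. For two independent samples without replacement from the population $0,0,1,1$, the mean of $W_1$ equals $\frac5{18},\frac16,0$ for $n=2,3,4$.

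Taking $g(r)=\max(1-r,0)$ in Theorem \ref{thm_converse} shows that the third differences of $a_n$ have no universal sign. It also shows that Theorem \ref{thm_log} does not extend to all models.

\subsection{Asymptotic Behavior}
An asymptotic formula for a monotone sequence does not determine the asymptotics of its increments. With convexity it does. The middle column below lists known results, and the last column follows from Theorem \ref{thm_prices}. Points are uniformly distributed, and $\beta=\beta(d,p)>0$ is the limit constant of \cite[Theorem 1.1]{GT}.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|}\hline
Model & $a_n$ & $\E(R_n)$\\ \hline
$[0,1]$, $c=|x-y|$ & \eqref{eq_FV}\quad\cite{FV} & $=a_n$\\ \hline
$[0,1]^2$, $c=|x-y|^2$ & $\sim\frac{\log n}{2\pi n}$\quad\cite{AST} & $\sim\frac{\log n}{\pi n}$\\ \hline
$[0,1]^d$, $c=|x-y|^p$, $d\ge3$, $p\ge1$ & $\sim\beta n^{-p/d}$\quad\cite{GT} & $\sim\frac{2p}{d}\beta n^{-p/d}$\\ \hline
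\end{tabular}
\end{center}

Since $\E(C_n)-\E(C_{n-1})=a_n-(n-1)(a_{n-1}-a_n)$, the last row also gives the marginal cost of one more pair in Euclidean matching:
\[
n^{p/d}\big(\E(C_n)-\E(C_{n-1})\big)\longrightarrow\Big(1-\frac pd\Big)\beta\qquad(d\ge3,\ p\ge1).
\]

\subsection{Prices in Random Markets}
Optimal dual solutions are the equilibrium prices of the assignment game of Shapley and Shubik \cite{SS}, here with every agent required to be matched. Whether a large market determines its prices has been studied for generic continuum markets \cite{GOZ}, for markets with independent noise in each pair \cite{HR}, and for markets with finitely many observable types \cite{KSS}. Theorem \ref{thm_prices} controls only the average price difference, not the worst one. On the other hand, it needs no continuity, genericity or noise, and it applies even when the dual problem for $\mu$ and $\nu$ themselves has many solutions.

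\section{Approach}\label{sec_approach}

Fix $n\ge2$ and $c_1,\dots,c_n\in L^1(\nu)$. For $w\in\Pn_n$, the cost of splitting $\nu$ into parts of masses $w_1,\dots,w_n$ is
\begin{equation}\label{eq_T}
T(w)=\inf\Big\{\sum_{i=1}^n\int c_i\alpha_i\,d\nu:\ \alpha_i\ge0,\ \sum_i\alpha_i=1,\ \int\alpha_i\,d\nu=w_i\Big\}.
\end{equation}
We use the following identity of Xu \cite[Theorem 2]{Xu}. For any probability measure $\nu$, any $n\ge1$ and any $c_1,\dots,c_n\in L^1(\nu)$, if $y_1,\dots,y_n$ are independent with law $\nu$ and $w$ is uniform on $\Pn_n$, then
\begin{equation}\label{eq_Xu}
\E\min_{\sigma\in S_n}\sum_{i=1}^n c_i(y_{\sigma(i)})=n\,\E\,T(w).
\end{equation}

For a continuous function $f$ on $\Pn_n$ and $1\le k\le n$, let $A_k(f)$ be the mean of $f$ at a uniform point of a uniformly chosen face with $k$ vertices. The restriction of $T$ to the face with vertex set $K$ is the function \eqref{eq_T} for $(c_i)_{i\in K}$. Take $c_i=c(x_i,\cdot)$, which lies in $L^1(\nu)$ almost surely, and apply \eqref{eq_Xu} to each face. This gives
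\begin{equation}\label{eq_aA}
a_k=\E\,A_k(T),\qquad 1\le k\le n.
\end{equation}
For i.i.d.\ entries, let $\nu$ be the law of a column in $\R^n$ and let $c_i$ be the $i$th coordinate. Then \eqref{eq_aA} holds with $T$ deterministic. Theorem \ref{thm_convex} thus follows from a statement about the simplex.

\begin{prop}\label{prop_faces}
For all $c_1,\dots,c_n\in L^1(\nu)$, the sequence $A_1(T),\dots,A_n(T)$ is nonincreasing and convex.
\end{prop}

The function $T$ is convex, and the face averages of any convex function are nonincreasing. This is a refined Hermite--Hadamard inequality \cite{NW}. They need not be convex: for $f=-\min(w_1,w_2,w_3)$ on $\Pn_3$ we have $A_1(f)=A_2(f)=0>A_3(f)$. We need a finer property of transport costs, related to the M-convexity of \cite{Mur}.

Write $h(S)=\sum_{i\in S}h_i$ and $V=\{h\in\R^n:h([n])=0\}$. A function is \textit{smooth} if it is $C^\infty$ on a neighborhood of $\Pn_n$ in the affine hull of $\Pn_n$. We call a smooth $f$ \textit{cut-convex} if its Hessian has the form
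\begin{equation}\label{eq_cut}
\nabla^2f(w)[h,h]=\sum_{\emptyset\ne S\subsetneq[n]}\omega_S(w)\,h(S)^2\qquad(w\in\Pn_n,\ h\in V)
\end{equation}
with continuous $\omega_S\ge0$. When $\nu$ lives on a finite set, we call $w\in\Pn_n$ \textit{regular} if no partial sum $w(S)$ equals a value $\nu(B)$ with $0<\nu(B)<1$. Almost every point of every face is regular.

\begin{lem}\label{lem_approx}
$T$ is a uniform limit on $\Pn_n$ of cut-convex functions. If $\nu$ lives on a finite set, then $T$ is affine on a neighborhood in $\Pn_n$ of each regular point. In that case the approximating functions can be chosen with uniformly bounded gradients that converge to the gradient of $T$ at each regular point.
\end{lem}

The proof is in Appendix \ref{app}.

\section{Proof of Theorem \ref{thm_convex}}\label{sec_convex}

Let $e_1,\dots,e_n$ be the vertices of $\Pn_n$ and $u$ its barycenter. Let $\partial_{ij}$ be the derivative along $e_i-e_j$. We use the operators
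\[
D_j=(w-e_j)\cdot\nabla,\qquad D=\frac1n\sum_jD_j=(w-u)\cdot\nabla,\qquad L=\sum_{i<j}w_iw_j\,\partial_{ij}^2 .
\]
Up to normalization, $L$ is the Wright--Fisher operator. Let $f$ be smooth, and let $F_j(f)$ be its mean over the facet $w_j=0$.

A uniform point of $\Pn_n$ can be written as $e_j+r(z-e_j)$, where $z$ is uniform on this facet and $r$ is independent with density $(n-1)r^{n-2}$ on $[0,1]$. In these coordinates $D_j=r\,\partial/\partial r$. Integration by parts in $r$ gives
\begin{equation}\label{eq_cone}
A_n(D_jf)=(n-1)\big(F_j(f)-A_n(f)\big).
\end{equation}
Averaging over $j$,
\begin{equation}\label{eq_D}
A_n(Df)=(n-1)\big(A_{n-1}(f)-A_n(f)\big).
\end{equation}
The product $w_iw_j$ vanishes at both ends of every chord of $\Pn_n$ parallel to $e_i-e_j$. Integration by parts along these chords gives
\[
A_n(w_iw_j\,\partial_{ij}^2f)=A_n\big((w_i-w_j)\,\partial_{ij}f\big).
\]
Since $\sum_{i<j}(w_i-w_j)(e_i-e_j)=n(w-u)$, we obtain
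\begin{equation}\label{eq_L}
A_n(Lf)=nA_n(Df).
\end{equation}
Together, \eqref{eq_D} and \eqref{eq_L} give the first difference
\begin{equation}\label{eq_first}
\Delta_1(f):=A_{n-1}(f)-A_n(f)=\frac{A_n(Lf)}{n(n-1)}.
\end{equation}
An identity of the same form is known for Bernstein--Durrmeyer operators \cite{PP}.

Now let $n\ge3$. On the facet $w_j=0$ the terms of $L$ that involve $j$ vanish, so $L$ restricts to the corresponding operator of the facet. Applying \eqref{eq_first} on each facet and averaging, we find
\[
A_{n-2}(f)-A_{n-1}(f)=\frac{A_{n-1}(Lf)}{(n-1)(n-2)}.
\]
By \eqref{eq_D}, $A_{n-1}(Lf)=A_n(Lf)+A_n(DLf)/(n-1)$. Subtracting \eqref{eq_first} therefore gives
\begin{equation}\label{eq_second}
\begin{split}
\Delta_2(f)&:=A_{n-2}(f)-2A_{n-1}(f)+A_n(f)\\
&\phantom{:}=\frac{2(n-1)A_n(Lf)+nA_n(DLf)}{n(n-1)^2(n-2)}.
\end{split}
\end{equation}

The term $DLf$ contains third derivatives, whose sign we do not control. We remove them by commuting $D$ with $L$. From $\partial_{ij}D=(D+1)\partial_{ij}$ we get $\partial_{ij}^2D=(D+2)\partial_{ij}^2$, and so
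\[
DLf=LDf-2Lf+\sum_{i<j}D(w_iw_j)\,\partial_{ij}^2f .
\]
Also $DDf=Df+\nabla^2f[w-u,w-u]$. Using \eqref{eq_L} for $Df$ and then for $f$,
\[
A_n(LDf)=nA_n(DDf)=A_n(Lf)+nA_n\big(\nabla^2f[w-u,w-u]\big).
\]
Hence
\begin{equation}\label{eq_DL}
A_n(DLf)=A_n\Big(n\,\nabla^2f[w-u,w-u]+\sum_{i<j}D(w_iw_j)\,\partial_{ij}^2f-Lf\Big).
\end{equation}

Suppose now that $f$ is cut-convex. For a set $S$ in \eqref{eq_cut}, put
\[
p=|S|,\qquad q=n-p,\qquad s=w(S),\qquad t=1-s.
\]
For an expression $G$ in these four quantities, write $\langle G\rangle=\sum_SA_n(\omega_SG)$. If $G\ge0$, then $\langle G\rangle\ge0$.

By \eqref{eq_cut}, $\partial_{ij}^2f$ is the sum of $\omega_S$ over the sets $S$ that separate $i$ from $j$. For fixed $S$, the sum of $w_iw_j$ over the separated pairs is $st$. Moreover,
\[
n\,(w-u)(S)=qs-pt,\qquad nD(st)=(qs-pt)(t-s).
\]
Thus $A_n(Lf)=\langle st\rangle$, and \eqref{eq_DL} becomes
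\[
nA_n(DLf)=\big\langle(qs-pt)^2+(qs-pt)(t-s)-nst\big\rangle .
\]
Substituting in \eqref{eq_first} and \eqref{eq_second}, we arrive at
\begin{equation}\label{eq_main}
\Delta_1(f)=\frac{\langle st\rangle}{n(n-1)},\qquad \Delta_2(f)=\frac{\langle Q\rangle}{n(n-1)^2(n-2)},
\end{equation}
where, using $p+q=n$,
\begin{equation}\label{eq_Q}
\begin{split}
Q&=(n-2)st+(qs-pt)^2+(qs-pt)(t-s)\\
&=q(q-1)s^2+p(p-1)t^2-2(p-1)(q-1)st\\
&=\big((q-1)s-(p-1)t\big)^2+(q-1)s^2+(p-1)t^2 .
\end{split}
\end{equation}
Since $p,q\ge1$, we have $Q\ge0$. So $\Delta_1(f)\ge0$ for $n\ge2$, and $\Delta_2(f)\ge0$ for $n\ge3$.

Both functionals are continuous under uniform convergence. By Lemma \ref{lem_approx}, $\Delta_1(T)\ge0$ and $\Delta_2(T)\ge0$. Apply this to the restriction of $T$ to each face with $k$ vertices, and average over these faces. We get $A_{k-1}(T)\ge A_k(T)$ for $2\le k\le n$, and $A_{k-2}(T)-2A_{k-1}(T)+A_k(T)\ge0$ for $3\le k\le n$. This proves Proposition \ref{prop_faces}, and Theorem \ref{thm_convex} follows from \eqref{eq_aA}. \qed

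\section{Proof of Theorem \ref{thm_converse}}\label{sec_converse}

Assume (b). For $k<l<m$, Theorem \ref{thm_convex} gives $a_k\ge a_l$ and
\[
(m-k)\,a_l\le(m-l)\,a_k+(l-k)\,a_m .
\]
Take $k,l,m$ of the form $\lceil N_jr\rceil$ for three values of $r$, divide the second inequality by $N_j$, and let $j\to\infty$. This gives (a).

Assume (a). It suffices to find, for each $M>1$, arbitrarily large $N$ and models for which $a_{\lceil Nr\rceil}$ is arbitrarily close to $g(r)$, uniformly on $[1/M,M]$. Adding a constant to the cost adds that constant to $a_n$. So, after subtracting $g(M)$ and replacing $g$ by a piecewise linear interpolant, we may assume
\[
g(r)=\int_r^Mh(z)\,dz\qquad(1/M\le r\le M),
\]
where $h$ is a nonnegative, nonincreasing step function on $[0,M]$.

Fix $0<\varepsilon<1/(2M)$ and let $K=\lceil N/(4\varepsilon)\rceil$. We call the $x_i$ rows and the $y_j$ columns. A row is
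\begin{itemize}
\item \textit{colored} with probability $\frac12$, with a uniform color in $[K]$;
\item \textit{marked} with probability $\varepsilon M$, with a uniform mark $z\in[0,M]$;
\item \textit{blank} otherwise.
\end{itemize}
A column is colored, with a uniform color in $[K]$, or blank, each with probability $\frac12$. A pair costs $0$ if either member is blank or if both have the same color. Two different colors cost $h(0)/\varepsilon$. A row with mark $z$ and a colored column cost $h(z)/\varepsilon$. A mark matters only through $h(z)$, so this is a model on finite sets.

Let $U_k$ and $U_k'$ be the numbers of rows and columns of color $k$ among the first $n$. Set
\[
Z=\sum_{k=1}^K\min(U_k,U_k'),\qquad m=\big(\#\{\text{colored columns}\}-\#\{\text{blank rows}\}-Z\big)_+ .
\]
In any assignment, at least $m$ colored columns go to a marked row or to a row of another color. List the numbers $h(z)/\varepsilon$ of the marked rows in increasing order, followed by copies of $h(0)/\varepsilon$. Then $C_n$ is at least the sum of the first $m$ entries of this list. Equality holds: match $Z$ pairs by color, and give the other colored columns first to blank rows, then to the cheapest marked rows, and then to any rows left.

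Let $n=\lceil Nr\rceil$ with $0<r\le M$, and let $N\to\infty$. The pair $(U_1,U_1')$ converges in law, with bounded second moments, to a pair $(P,P')$ of independent Poisson variables of mean $\tau=2\varepsilon r$. Hence
\[
\frac{\E(Z)}n\longrightarrow\varepsilon\zeta,\qquad\text{where}\quad \zeta=\zeta(r)=\frac{\E\min(P,P')}{4\varepsilon^2r}.
\]
From $\tau^2(1-\tau)\le(1-e^{-\tau})^2\le\E\min(P,P')\le\E(PP')=\tau^2$ we get
\begin{equation}\label{eq_zeta}
r-2\varepsilon M^2\le\zeta\le r .
\end{equation}
Changing one row or column changes $Z$ by at most $1$, so $\operatorname{Var}(Z)\le n$ by the Efron--Stein inequality. It follows that $m/n\to\varepsilon(M-\zeta)$ in probability.

The rows with marks $z>\zeta$ supply an initial segment of the list. Their number, divided by $n$, also tends to $\varepsilon(M-\zeta)$. The entries of the list are bounded, so the law of large numbers and bounded convergence give
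\[
a_{\lceil Nr\rceil}\longrightarrow\int_{\zeta(r)}^Mh(z)\,dz .
\]
The left side is monotone in $r$ and the limit is continuous, so the convergence is uniform on $[1/M,M]$. By \eqref{eq_zeta}, the limit differs from $g(r)$ by at most $2\varepsilon M^2h(0)$. Choosing $\varepsilon$ small and then $N$ large proves (b). \qed

\section{Proof of Theorem \ref{thm_log}}\label{sec_log}

Let $n\ge3$. We prove $a_{n-1}^2\le a_{n-2}\,a_n$. In this setting $a_{n-1}$ itself, and not only its differences, can be written in terms of the Hessian. The functional that does this is
\[
\Delta_0(f)=\frac1n\sum_{j=1}^nF_j(D_jf).
\]

Let $f$ be cut-convex. Apply \eqref{eq_cone} to $D_jf$, and use $D_jD_jf=D_jf+\nabla^2f[w-e_j,w-e_j]$. This gives
\[
(n-1)F_j(D_jf)=nA_n(D_jf)+A_n\big(\nabla^2f[w-e_j,w-e_j]\big).
\]
Here $(w-e_j)(S)$ equals $-t$ if $j\in S$, and $s$ otherwise. Summing over $j$ and using \eqref{eq_L},
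\[
n(n-1)\Delta_0(f)=\langle nst+pt^2+qs^2\rangle .
\]
With \eqref{eq_main} we obtain
\begin{equation}\label{eq_H}
\Delta_0(f)-\Delta_1(f)=\frac{\langle H\rangle}{n(n-1)},\qquad H=pt^2+qs^2+(n-1)st .
\end{equation}

We claim that
\begin{equation}\label{eq_QH}
QH\ge(n-1)(n-2)s^2t^2 .
\end{equation}
If $p=1$, then $Q=(n-1)(n-2)s^2$ and $H\ge t^2$. The case $q=1$ is symmetric. Let $p,q\ge2$, and put $\gamma=(q-1)s^2+(p-1)t^2$ and $\delta=(q-1)s-(p-1)t$. Then
\[
Q=\gamma+\delta^2,\qquad H=\gamma+(t-s)^2+(n+1)st,\qquad \gamma+\delta(t-s)=(n-2)st .
\]
The Cauchy--Schwarz inequality gives $Q\cdot(\gamma+(t-s)^2)\ge(n-2)^2s^2t^2$. Also $Q\ge s^2+t^2\ge2st$. Hence $QH\ge\big((n-2)^2+2(n+1)\big)s^2t^2$, which proves \eqref{eq_QH}.

By \eqref{eq_QH}, the quadratic $\theta^2H-2\theta st+Q/((n-1)(n-2))$ is nonnegative for all real $\theta$. So \eqref{eq_main} and \eqref{eq_H} give
\begin{equation}\label{eq_psd}
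\theta^2\big(\Delta_0(f)-\Delta_1(f)\big)-2\theta\,\Delta_1(f)+\Delta_2(f)\ge0\qquad(\theta\in\R).
\end{equation}

Suppose that $\chi$ is finite, with at least two points, and let $c_i=d(x_i,\cdot)$. Almost every point of each facet is regular, so $\Delta_0(T)$ is defined. By Lemma \ref{lem_approx} and bounded convergence, \eqref{eq_psd} holds for $f=T$. We show that
\begin{equation}\label{eq_D0}
\E\,\Delta_0(T)=a_{n-1}.
\end{equation}

Let $\Psi(\rho)=W_1(\rho,\mu)$ for probability measures $\rho$ on $\chi$. Then $T(w)=\Psi(\rho_w)$, where $\rho_w=\sum_iw_i\delta_{x_i}$. The function $\Psi$ is itself of the form \eqref{eq_T}, with one index for each point of $\chi$. Fix a regular $w$ with $w_j=0$. Every partial sum of $\rho_w$ is a partial sum of $w$, so $\rho_w$ is regular and $\Psi$ is affine near $\rho_w$. Thus
\[
D_jT(w)=\nabla\Psi(\rho_w)\cdot(\rho_w-\delta_{x_j}).
\]
The measure $\rho_w$ does not involve $x_j$. Averaging over $x_j$ therefore gives $\nabla\Psi(\rho_w)\cdot(\rho_w-\mu)$. By Kantorovich--Rubinstein duality, $\Psi(\rho)$ is a norm of $\rho-\mu$, so
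\[
\Psi\big(\rho_w-\varepsilon(\rho_w-\mu)\big)=(1-\varepsilon)\Psi(\rho_w)\qquad(0\le\varepsilon\le1).
\]
Hence the average equals $\Psi(\rho_w)=T(w)$. Integrating over the facet and averaging over $j$ and the other sample points, we find $\E\,\Delta_0(T)=\E\,A_{n-1}(T)$. By \eqref{eq_aA}, this is \eqref{eq_D0}.

Taking expectations in \eqref{eq_psd} now yields
\[
\theta^2a_n-2\theta(a_{n-1}-a_n)+(a_{n-2}-2a_{n-1}+a_n)\ge0\qquad(\theta\in\R).
\]
Therefore $(a_{n-1}-a_n)^2\le a_n(a_{n-2}-2a_{n-1}+a_n)$, which simplifies to $a_{n-1}^2\le a_{n-2}\,a_n$.

In general, separability and the moment assumption provide measurable maps $\pi:\chi\to\chi$ with finite range and with $\eta=\int d(x,\pi(x))\,d\mu(x)$ arbitrarily small. Replacing $\mu$ by its image under $\pi$ changes every $a_k$ by at most $2\eta$. So the inequality passes to the limit. \qed

\section{Proof of Theorem \ref{thm_prices}}\label{sec_prices}

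We begin with the classical description of extreme prices by marginal contributions; compare \cite{Leo}. Relabel the columns so that the identity is an optimal assignment. Then $(\phi,\psi)$ is an optimal dual solution exactly when $\psi_k=c_{kk}-\phi_k$ and
\[
\phi_i-\phi_k\le\ell_{ik}:=c_{ik}-c_{kk}\qquad\text{for all }i,k .
\]
Regard $\ell_{ik}$ as the length of an arc from $i$ to $k$. By optimality, no cycle has negative length. Let $\lambda(i,k)$ be the length of a shortest path from $i$ to $k$, so that $\lambda(i,i)=0$. The maximum of $\phi_i-\phi_k$ is $\lambda(i,k)$, attained at $\phi=\lambda(\cdot,k)$. The minimum is $-\lambda(k,i)$. Therefore
\[
R_n=\frac2{n(n-1)}\sum_{i,k}\lambda(i,k).
\]

Let $C^{k,i}$ be the optimal cost after row $k$ and column $i$ are deleted. The arcs of a bijection $[n]\setminus\{k\}\to[n]\setminus\{i\}$ form a path from $i$ to $k$ together with cycles, and every simple path occurs, completed by loops of length zero. The cost of the bijection is the total length of its arcs plus $C_n-c_{ii}$. Hence
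\[
\lambda(i,k)=C^{k,i}-C_n+c_{ii},\qquad \sum_{i,k}\lambda(i,k)=\sum_{i,k}C^{k,i}-n(n-1)C_n .
\]
The last expression does not depend on the labeling, and its expectation is $n^2(n-1)(a_{n-1}-a_n)$. This gives $\E(R_n)=2n(a_{n-1}-a_n)$.

By Theorem \ref{thm_convex}, for $1\le k<n<m$,
\begin{equation}\label{eq_slopes}
\frac{a_n-a_m}{m-n}\le a_{n-1}-a_n\le\frac{a_k-a_n}{n-k}.
\end{equation}
The choice $k=\lfloor n/2\rfloor$ gives $\E(R_n)\le4(a_{\lfloor n/2\rfloor}-a_n)$. This tends to zero, because $a_n$ is nonincreasing and nonnegative.

Finally, suppose that $b_{\lfloor\kappa n\rfloor}/b_n\to\kappa^{-\alpha}$ for all $\kappa>0$. Fix $\kappa>1$, take $k=\lfloor n/\kappa\rfloor$ and $m=\lfloor\kappa n\rfloor$ in \eqref{eq_slopes}, and multiply by $n/b_n$. All limit points of $n(a_{n-1}-a_n)/b_n$ then lie between
\[
\frac{1-\kappa^{-\alpha}}{\kappa-1}\qquad\text{and}\qquad\frac{\kappa^{\alpha}-1}{1-\kappa^{-1}} .
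\]
Both bounds tend to $\alpha$ as $\kappa\downarrow1$. \qed

\appendix

\section{Approximation by Cut-Convex Functions}\label{app}

We prove Lemma \ref{lem_approx}. Replacing each $c_i$ by $c_i'$ changes $T$ by at most $\sum_i\|c_i-c_i'\|_{L^1(\nu)}$, uniformly in $w$. So we may assume that all $c_i$ are constant on the parts of a finite partition. Averaging the $\alpha_i$ over these parts reduces the problem to the case where $\nu$ lives on a finite set $[m]$, with positive masses $\nu_j$. Then
\[
T(w)=\min\Big\{\sum_{i,j}c_i(j)\,\pi_{ij}:\ \pi_{ij}\ge0,\ \sum_j\pi_{ij}=w_i,\ \sum_i\pi_{ij}=\nu_j\Big\}.
\]
By linear programming duality, $T$ is a maximum of finitely many affine functions. In particular it is convex and Lipschitz.

The minimum is attained at a matrix supported in a spanning tree of the complete bipartite graph on $[n]$ and $[m]$. Each spanning tree supports exactly one solution of the marginal equations. Its entry on an edge $(i,j)$ is
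\[
w(S)-\nu(B),
\]
where $S$ and $B$ are the rows and columns that remain connected to $i$ when the edge is removed. Here $i\in S$ and $j\notin B$. If $S=[n]$ or $B=\emptyset$, this entry is nonnegative on all of $\Pn_n$.

Cut $\Pn_n$ by the remaining hyperplanes $w(S)=\nu(B)$, those with $S$ and $B$ nonempty and proper. Their complement is the set of regular points. It consists of finitely many convex cells, open in $\Pn_n$. On each cell, the set of trees that give a nonnegative solution is constant. There $T$ is a minimum of affine functions, hence concave. Being also convex, it is affine on each cell.

Consider a wall between two cells, lying in a hyperplane $w(S)=\nu(B)$. The two affine pieces of $T$ agree on the wall, so their gradients differ by a multiple of the functional $h\mapsto h(S)$. By convexity, the multiple is nonnegative when the wall is crossed with $w(S)$ increasing. In the interior of $\Pn_n$, the distributional Hessian of $T$ is therefore
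\[
\nabla^2T[h,h]=\sum_{\emptyset\ne S\subsetneq[n]}h(S)^2\,m_S,
\]
where each $m_S$ is a finite nonnegative measure carried by walls.

Let $\varphi$ be a smooth probability density on $V$ with compact support in $\{\|z\|_\infty<1/(2n)\}$. For $0<\varepsilon<1$, set
\[
T_\varepsilon(w)=\int_VT\big((1-\varepsilon)w+\varepsilon u+\varepsilon z\big)\,\varphi(z)\,dz .
\]
For $w$ near $\Pn_n$, the argument stays in the interior of $\Pn_n$. So $T_\varepsilon$ is smooth, and \eqref{eq_cut} holds with $\omega_S$ a rescaled mollification of $m_S$. Since $T$ is Lipschitz, $T_\varepsilon\to T$ uniformly and the gradients of $T_\varepsilon$ are uniformly bounded. If $w$ is regular and $\varepsilon$ is small, the argument stays in the cell of $w$, and $\nabla T_\varepsilon(w)=(1-\varepsilon)\nabla T(w)$. This completes the proof. \qed

\end{document}
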